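# The cost of conditional value-at-risk and expected shortfall in XVA equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In XVA analysis, a conditional risk measure of the bank's future loss is needed at every date, and it feeds back into that loss. We determine how many simulations are needed to solve the resulting anticipated backward equation to accuracy $\varepsilon$, uniformly in the dimension. With expected shortfall (ES), the answer is $\varepsilon^{-2}\exp(\Theta(\log^{3/5}(1/\varepsilon)))$. It is attained by a multilevel form of the two-step approach, which first locates the value-at-risk (VaR) and then averages the excess over it. No density or smoothness assumption is needed. With VaR in place of ES, no polynomial-cost algorithm exists: for Gaussian risk factors and Lipschitz data, the cost is $\exp(\Theta(\log^2(1/\varepsilon)/\log\log(1/\varepsilon)))$. Both lower bounds hold for all randomized algorithms, at every confidence level and every risk horizon.

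**Keywords:** *Value-at-Risk, Expected Shortfall, XVA, Anticipated BSDE, Multilevel Monte Carlo, Information-based complexity.*

## 1 Introduction

Valuation adjustments (XVAs) include the cost of holding capital. Capital is a conditional risk measure of the future loss, and this loss includes the changes in the adjustments themselves. The risk measure must therefore be recomputed at every date and in every scenario, from quantities that depend on its own later values.

With this problem in mind, Nguyen (2020) looks for fast ways of learning conditional VaR and ES. The error bounds obtained there, and in Barrera et al. (2022), concern a single date. We address the whole computation: can it be done at a cost close to that of plain Monte Carlo, and does the choice between VaR and ES matter?

### 1.1 Computational Paradigm

Fix a confidence level $\alpha\in(0,1)$, a Lipschitz constant $\lambda>0$ and a risk horizon $\Delta\in(0,1]$. The maturity is normalized to 1, and $\bar t=\min(t+\Delta,1)$. The risk factors form a Markov process $X$, possibly time-inhomogeneous, with càdlàg paths in a Polish space. It starts from $x_0$, and its laws $\mathrm P_{t,x}$ are measurable in $(t,x)$.

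For $\mathrm R\in\{\mathrm{VaR},\mathrm{ES}\}$, we consider

$$Y_t=\mathrm E_t\Big[g(X_1)+\int_t^1 f\big(s,X_s,Y_s,\mathrm R_s(M_{\bar s}-M_s)\big)\,ds\Big],\tag{1}$$

where $M$ is the martingale part of $Y$ and $\mathrm R_s$ is conditional on the information at time $s$. With ES, this is the scalar form of the XVA equation of Crépey, Sabbagh & Song (2020).

**Assumption 1.** *The functions $f,g$ are Borel, $|g|\le1$, $|f(t,x,0,0)|\le1$, and*
$$|f(t,x,y,r)-f(t,x,y',r')|\le\lambda(|y-y'|+|r-r'|).$$

A quantile cannot be estimated uniformly without some regularity, so for VaR we add the following.

**Assumption 2.** *$X_t=x_0+\int_0^t\Sigma(s)\,dW_s$ in some $\mathbb R^d$, where $W$ is a Brownian motion and $\Sigma$ is deterministic with operator norm at most 1. The functions $g$ and $f(t,\cdot,y,r)$ are 1-Lipschitz.*

Algorithms may be randomized and adaptive. They pay one unit to evaluate $f$ or $g$, to draw a path from any $(t,x)$, or to read a drawn path at a chosen date. Under Assumption 2, a reading is one Gaussian bridge draw.

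We write $\mathrm{cost}_{\mathrm R}(\varepsilon)$ for the least worst-case expected cost of computing $Y_0$ with root mean square error at most $\varepsilon$ on all instances, in all state spaces or dimensions. Throughout, $L=\log(1/\varepsilon)$, and $c,C$ are positive constants depending only on $(\alpha,\lambda,\Delta)$.

### 1.2 Outline and Contributions

**Theorem 1.1** (Expected shortfall). *Under Assumption 1, for all small $\varepsilon$,*
$$\varepsilon^{-2}\exp(cL^{3/5})\le \mathrm{cost}_{\mathrm{ES}}(\varepsilon)\le\varepsilon^{-2}\exp(CL^{3/5}).$$

**Theorem 1.2** (Value-at-risk). *Under Assumptions 1 and 2, for all small $\varepsilon$,*
$$\exp(cL^2/\log L)\le \mathrm{cost}_{\mathrm{VaR}}(\varepsilon)\le\exp(CL^2/\log L).$$
*The lower bound holds in dimension $O(L^2)$, so no algorithm has cost polynomial in $d$ and $1/\varepsilon$.*

Both lower bounds hold even if $f$ and the law of $X$ are known and only evaluations of $g$ are charged. They therefore apply to neural network regression, whether the hidden layers are trained or randomized.

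The exponent $3/5$ arises as follows. Cut time into $k$ periods and give each about $B=L/k$ scales of accuracy. In each period, integrating the cash flows along a path multiplies the cost by $B^2$, and the kink in ES multiplies it by $B$. The shortness of the period divides it by $k^2$. The product $(B^3/k^2)^k$ is largest when $k$ is of order $L^{3/5}$.

Section 2 sets up the equation and reviews earlier work. Sections 3 and 4 prove the upper and lower bounds of Theorem 1.1. Section 5 proves Theorem 1.2. Auxiliary results are proved in the Appendix.

## 2 Conditional Value-at-risk and Expected Shortfall in the XVA Equation

### 2.1 Definitions

For a bounded variable $Z$ with distribution function $G$, put $J(q)=\mathrm E(Z-q)^++(1-\alpha)q$. Then
$$\mathrm{VaR}(Z)=\min\{q:G(q)\ge\alpha\},\qquad \mathrm{ES}(Z)=(1-\alpha)^{-1}\min_q J(q).$$

The function $J$ is convex, has right derivative $G-\alpha$, and is minimized at the VaR. The ES is the mean of the upper $1-\alpha$ part of the law (Rockafellar & Uryasev 2002). Both measures commute with adding constants and are 1-Lipschitz for the supremum norm. ES is also $(1-\alpha)^{-1}$-Lipschitz for the norm $\mathrm E|\cdot|$.

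### 2.2 Functional Representation

For a bounded Borel function $F(t,x)$, define
$$u_F(t,x)=\mathrm E_{t,x}\Big[g(X_1)+\int_t^1F(s,X_s)ds\Big],\qquad Z^F_t=u_F(\bar t,X_{\bar t})+\int_t^{\bar t}F(s,X_s)ds,$$
$$\Gamma F(t,x)=f\big(t,x,u_F(t,x),\mathrm R_{t,x}(Z^F_t)-u_F(t,x)\big).$$
If $Y_t=u_F(t,X_t)$, then $M_{\bar t}-M_t=Z^F_t-Y_t$. We thus understand (1) as the equation $F=\Gamma F$.

**Lemma 2.1.** *The map $\Gamma$ has a unique bounded Borel fixed point $F$. The iterates $F_0=0$, $F_{n+1}=\Gamma F_n$ are bounded by $C_0=(1+3\lambda)e^{3\lambda}$ and converge uniformly to $F$. When $\mathrm R=\mathrm{ES}$, every bounded Borel $F^*$ satisfies*
$$|Y_0-u_{F^*}(0,x_0)|\le C\,\mathrm E\int_0^1|\Gamma F^*-F^*|(t,X_t)\,dt.\tag{2}$$

*Proof.* Write $\|F\|_t=\sup_x|F(t,x)|$. We have
$$\|\Gamma F-\Gamma F'\|_t\le3\lambda\int_t^1\|F-F'\|_sds,\qquad \|\Gamma F\|_t\le1+3\lambda\Big(1+\int_t^1\|F\|_sds\Big).$$
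Iterating gives the first claims. For ES, the first inequality also holds with $\mathrm E|\cdot|(t,X_t)$ in place of $\|\cdot\|_t$ and a larger constant. Gronwall's lemma then gives (2). □

### 2.3 Overview of Earlier Work

Crépey, Sabbagh & Song (2020) proved that the ES equation is well posed. Agarwal et al. (2019) approximate a related equation by standard BSDEs when $\Delta$ is small. Albanese et al. (2021) and Abbas-Turki et al. (2024) use neural regressions, the latter with an a posteriori error control. Time discretization is studied in arXiv:2612.22065. To our knowledge, neither a cost bound polynomial in $d$ and $1/\varepsilon$ nor a lower bound beyond the Monte Carlo rate has been published for (1).

When $f$ does not depend on the risk measure, multilevel Picard methods reach cost $\varepsilon^{-2-\eta}$ for every $\eta>0$ (Hutzenthaler et al. 2020). For nested expectations of fixed depth, see Giles & Haji-Ali (2019), Syed & Wang (2023) and Şen, Hu & Kuhn (2026). In (1) the depth is unbounded, and the risk measure acts on a time integral of the unknown along each path.

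We use several known ideas.

- The algorithm builds on multilevel sampling (Giles 2008), randomized truncation (Rhee & Glynn 2015) and sequential thresholding (Malloy & Nowak 2014).
- The ES lower bound uses moment matching (Lepski, Nemirovski & Spokoiny 1999), and the smoothing and convolution properties of discrete Gaussians (Micciancio & Regev 2007, Peikert 2010).
- Lemma 7.2 is a several-bit form of the decision tree simulation of Ben-David et al. (2022).
- The VaR lower bound uses broadcasting on trees (Evans et al. 2000).

## 3 Convergence Analysis for a Multilevel Two-step Approach

In this section $\mathrm R=\mathrm{ES}$. Let $\eta\in(0,1]$ and $K,\kappa\ge1$. We say that $F$ has a *scheme* if, for all $(t,x)$ and $\delta\in(0,1]$, the value $F(t,x)$ has an estimator with root mean square error at most $\delta$ and expected cost at most
$$Ke^{\kappa(1-t)}\delta^{-2-\eta}.$$

Assume that $|F|\le C_0$ and that $F$ has a scheme. For suitable $K,\kappa$, we will construct a scheme for $\Gamma F$ with the same parameters. Fix $(t,x)$ and write
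$$Z=Z_t^F,\qquad C_1=1+C_0\ge|Z|,\qquad \Lambda=1+\frac{Ke^{\kappa(1-t)}}{(\eta\kappa)^2}.$$
The constants below do not depend on $\eta,K,\kappa$.

### 3.1 The loss along a path

**Lemma 3.1.** *Given a path drawn from $(t,x)$ and $0<b\le\delta\le C$, there is an estimator $\tilde Z(\delta,b)$ of $Z$ which, conditionally on the path, has bias at most $b$, variance at most $\delta^2$ and expected cost at most $C\Lambda\delta^{-2}b^{-\eta}$. The same holds for $u_F(t,x)$.*

*Proof.* We may assume $\delta\le1$. Let $X'$ follow the path until $\bar t$ and then continue independently, with a new continuation at each use. Then $Z$ is the conditional mean of $g(X'_1)+\int_t^1F(s,X'_s)ds$. For the first term, average $\lceil2\delta^{-2}\rceil$ samples.

For the integral, let $l_*$ be the least integer with $2^{-l_*}\le b$. Let $D_0(s)$ estimate $F(s,X'_s)$ with accuracy 1. For $l\ge1$, let $D_l(s)$ be the difference of estimates with accuracies $2^{-l}$ and $2^{1-l}$ at the same point $(s,X_s')$. Thus $\mathrm ED_l(s)^2\le C4^{-l}$.

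For each $l\le l_*$, draw a Poisson process on $[t,1]$ with intensity
$$n_l(s)=m\,4^{-l}2^{-l\eta/2}e^{\kappa(s-t)/2}.$$
Sum independent copies of $D_l(s)/n_l(s)$ over all levels and points. The mean telescopes, so the bias is at most $b$. Put
$$\Theta=\sum_{l\le l_*}2^{l\eta/2}\int_t^\infty e^{-\kappa(s-t)/2}ds\le \frac{Cb^{-\eta/2}}{\eta\kappa}.$$
The variance is $\sum_l\int_t^1 \mathrm ED_l^2/n_l\le C\Theta/m$. The expected cost is at most $CmKe^{\kappa(1-t)}\Theta$. Take $m=2C\Theta/\delta^2$. For $u_F$, replace $\bar t$ by $t$. □

Let $\bar Z(\delta,r)$ be the median of $2r-1$ independent copies of $\tilde Z(\delta/16,\delta/16)$ on the same path. Each copy errs by $z\delta$ or more with probability at most $1/(8z)$. Hence, conditionally on the path,
$$\mathrm P\big(|\bar Z(\delta,r)-Z|\ge z\delta\big)\le(2z)^{-r}\qquad(z\ge1),\tag{3}$$
at expected cost at most $Cr\Lambda\delta^{-2-\eta}$.

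### 3.2 The VaR step

We first show that, at constant overhead, one can estimate probabilities as if the error on $Z$ were surely bounded.

**Lemma 3.2.** *For $z\in\mathbb R$ and $0<\delta\le C$, one can simulate, at expected cost $C\Lambda\delta^{-2-\eta}$, a variable $\Xi$ such that*
$$G(z-\delta)\le \mathrm E\,\Xi\le G(z+\delta),\qquad \mathrm E\,\Xi^2\le C.$$

*Proof.* Draw a path and consider $Z_i=\bar Z(2^{-i}\delta/3,\,6i+6)$ for $i\ge0$. Let $I_i$ be the closed interval with centre $Z_i$ and radius $(1-2^{-i})\delta$. Put $A_0=Z_0$, and let $A_i$ be the point of $I_i$ nearest to $A_{i-1}$.

If $Z_{i-1}$ and $Z_i$ both meet their stated accuracies, then $I_{i-1}\subset I_i$. By (3), $\mathrm P(A_i\ne A_{i-1})\le2\cdot64^{-i}$. By Borel–Cantelli, $A_i$ is eventually equal to some $A$ with $|A-Z|\le\delta$.

Draw an independent integer $i_*$ with $\mathrm P(i_*\ge i)=16^{-i}$, and set
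$$\Xi=1_{A_0\le z}+\sum_{i=1}^{i_*}16^i(1_{A_i\le z}-1_{A_{i-1}\le z}).$$
The $i$-th term, taken as zero when $i>i_*$, has root mean square at most $\sqrt2\,2^{-i}$. So $\mathrm E\,\Xi^2\le C$ and $\mathrm E\,\Xi=\mathrm P(A\le z)$. Only $Z_0,\dots,Z_{i_*}$ are computed, and $\sum_i16^{-i}(i+1)8^i<\infty$ bounds the cost. □

**Proposition 3.3.** *For $\xi\in(0,1]$, one can find $\hat q\in[-C_1,C_1]$ with $\mathrm EJ(\hat q)-\min J\le C\xi$, at expected cost $C\Lambda\xi^{-2-\eta}/\eta$.*

*Proof.* Start from $[-C_1,C_1]$, and write the current interval as $I=[z-4\delta,z+4\delta]$. If $\delta\le\xi$, return $z$. Otherwise play the following round.

1. Average $C(\delta/\xi)^2$ copies of $\Xi$, so that the standard deviation is at most $\xi/(2\delta)$.
2. Add $\pm\xi/\delta$ with an independent fair sign.
3. If the result exceeds $\alpha$, keep $[z-4\delta,z+2\delta]$. Otherwise keep $[z-2\delta,z+4\delta]$.

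A round costs $C\Lambda\xi^{-2}\delta^{-\eta}$, and $\delta$ shrinks by the factor $3/4$. Summing over rounds gives the cost bound.

Let $q_I$ be the point of $I$ nearest to $\mathrm{VaR}(Z)$. It minimizes $J$ on $I$, and it can be discarded only if $|q_I-z|>2\delta$. Call a round *left-critical* if $q_I<z-2\delta$, and define its size as
$$w=(G(z-\delta)-\alpha)\,\delta/\xi\ge0.$$
By Chebyshev's inequality, such a round discards $q_I$ with probability at most $\min(5/8,2/w^2)$. Doing so raises $\min_IJ$ by at most $2w\xi$. The expected increase is thus at most $4\xi\min(w,1/w)$. The case $q_I>z+2\delta$ is symmetric. In particular, every round retains $q_I$ with conditional probability at least $3/8$.

Consider a left-critical round of size $w\in[2^i,2^{i+1})$. With conditional probability at least $(3/8)^8$, the point $q_I$ survives eight rounds, or until the search ends. After eight such rounds the interval has length less than $\delta$, so it lies to the left of $z-\delta$. Every later left-critical round then has size at most $(3/4)^8w<2^i$.

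The expected number of left-critical rounds with size in $[2^i,2^{i+1})$ is therefore at most $8(8/3)^8$. Counting both sides, the expected total increase of $\min_IJ$ is at most $C\xi\sum_{i\in\mathbb Z}2^{-|i|}\le C\xi$. Finally, $J$ is 1-Lipschitz and the last interval has length at most $8\xi$. □

### 3.3 The ES step

**Proposition 3.4.** *For $q\in[-C_1,C_1]$ and $\xi\in(0,1]$, one can estimate $\mathrm E(Z-q)^+$ with root mean square error $C\xi$, at expected cost $C\Lambda\xi^{-2-\eta}/\eta$.*

*Proof.* Put $U=Z-q$ and $\delta_i=2^i\xi$. Let $i_*$ be the first index with $\delta_{i_*}\ge2C_1$. We define tests $s_i\in\{0,1\}$ of the sign of $U$, with $s_{i_*}=0$.

For $i<i_*$, compute successively $U_r=\bar Z(\delta_i,4r)-q$ for $r=1,\dots,\lceil\log_2(i+2)\rceil$. Stop with $s_i=0$ as soon as $U_r\le2\delta_i$. Stop with $s_i=1$ as soon as $U_r>(i+3)\delta_i$. If neither happens, set $s_i=1$. By (3), conditionally on the path,
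$$\begin{aligned}\mathrm P(s_i=1)&\le2(i+2)^{-4}&&\text{if }|U|\le\delta_i,\\ \mathrm P(s_i\ne1_{U>0})&\le2(\delta_i/|U|)^4&&\text{if }|U|\ge4\delta_i.\end{aligned}$$

It follows that $|\mathrm EU^+-\mathrm E[Us_0]|\le4\xi$. Let $p_i$ be the conditional probability that $s_i\ne s_{i+1}$. At most three indices satisfy $\delta_i<|U|<8\delta_i$, so on every path
$$\sum_{i<i_*}p_i\,(1+U^2/\delta_i^2)\le C.\tag{4}$$

We estimate $\mathrm E[Us_0]=\sum_i\mathrm E[U(s_i-s_{i+1})]$. For the $i$-th term, average
$$(s_i-s_{i+1})\big(\tilde Z(\delta_i,\xi)-q\big)$$
over $4^i$ new paths. The second factor is computed with fresh randomness, and only when the first is nonzero. By (4), the total bias is at most $\xi\sum_i\mathrm Ep_i\le C\xi$. The total variance is at most
$$C\sum_i4^{-i}\,\mathrm E[p_i(U^2+\delta_i^2)]\le C\xi^2.$$
The second factors cost $C\sum_i4^i\,\mathrm Ep_i\,\Lambda\delta_i^{-2}\xi^{-\eta}\le C\Lambda\xi^{-2-\eta}$.

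It remains to count the tests. Call $i$ exceptional for the path if $\delta_i<U<(i+4)\delta_i$. If $i$ is not exceptional, the test continues beyond step $r$ with probability at most $16^{-r}$, so it costs $C\Lambda\delta_i^{-2-\eta}$. If $i$ is exceptional, it costs at most $C\log^2(i+2)$ times as much.

If $i_0$ is the first exceptional index, all others lie below $i_0+\log_2(i_0+4)$. All tests together therefore cost at most
$$C\Lambda\xi^{-2-\eta}\Big(\sum_{i\ge0}2^{-\eta i}+\sup_{i_0\ge0}2^{-\eta i_0}\log^3(i_0+4)\Big)\le C\Lambda\xi^{-2-\eta}/\eta.\qquad\square$$

### 3.4 The recursion

*Proof of the upper bound in Theorem 1.1.* Propositions 3.3 and 3.4 estimate $\mathrm{ES}(Z)$ with mean absolute error $C\xi$. The median of five independent runs errs by more than $z\xi$ with probability $O(z^{-3})$, so its root mean square error is $C\xi$.

Estimate $u_F$ by Lemma 3.1, take $\xi=\delta/C$, and evaluate $f$. This estimates $\Gamma F(t,x)$ with error $\delta$, at cost at most $C_2\Lambda\delta^{-2-\eta}/\eta$ for some constant $C_2\ge1$. Choose
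$$K=2C_2/\eta,\qquad\kappa=\sqrt{2C_2}\,\eta^{-3/2}.$$
Then $C_2\Lambda/\eta\le Ke^{\kappa(1-t)}$, so $\Gamma F$ has a scheme.

Since $F_0=0$ has a scheme, every iterate $F_n$ has one, with the same $K$ and $\kappa$. Take $n$ so that $F_n$ is within $\varepsilon/2$ of the fixed point. Lemma 3.1 estimates $u_{F_n}(0,x_0)$ to accuracy $\varepsilon/2$ at cost $CKe^\kappa\varepsilon^{-2-\eta}$. The choice $\eta=L^{-2/5}$ concludes the proof. □

**Remark 3.5.** If $f$ does not depend on $r$, Sections 3.2 and 3.3 are not needed and $\kappa=C/\eta$ suffices. The cost is then at most $\varepsilon^{-2}e^{C\sqrt L}$. The next section thus shows that the ES term makes the equation strictly harder.

## 4 Lower Bound for Expected Shortfall

We construct a random payoff $g$ which hides a number $\pm4\varepsilon$ in $Y_0$. In each period, the driver reads many digits of the current ES. Their time average along the path produces a cash flow, whose mean absolute value determines the ES one period earlier.

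Here and in Section 5, $p\in(0,1)$ is defined by
$$1-\alpha=p+\tfrac12p(1-p),\qquad\text{and}\qquad\vartheta=\frac{p(1-p)}{2(1-\alpha)}.\tag{5}$$

### 4.1 The instances

**A. Scales.** For a small constant $c_0$, chosen at the end, put
$$k=\lfloor c_0L^{3/5}\rfloor,\quad B=\lfloor L/(50k)\rfloor,\quad\rho=8^{-B},\quad N=\rho^{-8},\quad\tau=\frac{\Delta}{2k},\quad\lambda'=\frac\lambda{13}.$$
For $1\le j\le k+1$ and $1\le l\le B$, put
$$\delta_j=\rho^{20(k+1-j)},\quad\gamma_j=\rho^2\delta_j,\quad\delta_{j,l}=8^{-l}\delta_j,\quad\gamma_{j,l}=8^{-l}\gamma_j.$$

The constants $C$ below do not depend on $c_0$, and $\varepsilon$ is small given $c_0$. Then $k\rho=o(1)$ and $4\varepsilon\le\gamma_1$. The number $\zeta=\exp(-\rho^{-2}/4)$ is smaller than every fixed power of $\varepsilon$.

**B. Bits and digits.** A bit $\beta\in\{\pm1\}$ generates a digit $\sigma$ as follows.

- If $\beta=1$, then $\sigma=\pm1$ with equal probabilities.
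- If $\beta=-1$, then $\sigma=-2,0,2$ with probabilities $\frac18,\frac34,\frac18$.

The digit is symmetric and determines the bit. Its mean absolute value is $1$ in the first case and $\frac12$ in the second.

Let $\Phi$ be the standard normal distribution function, and put
$$\chi(z)=\Phi(\sqrt{2\pi}\,z)-\tfrac12=z+O(|z|^3).$$
This function is odd. A bit with mean $\chi(z)$ takes each value with probability at least $1/4$.

For each $j$, there is a 13-Lipschitz, $\delta_j$-periodic function $\psi_j$, with $|\psi_j|\le\delta_j$, such that
$$\psi_j(z)=\sum_l\delta_{j,l}\beta_l\quad\text{whenever}\quad\Big|z-\sum_l\delta_{j,l}\sigma_l\Big|\le\frac{\delta_{j,B}}8.\tag{6}$$
Indeed, if two digit strings first differ at $l$, their sums are at least $3\delta_{j,l}/7$ apart, while the prescribed values differ by at most $16\delta_{j,l}/7$. All sums lie in $[-2\delta_j/7,2\delta_j/7]$. So we can extend periodically and interpolate linearly.

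**C. A labelled tree.** Every node other than a leaf has $\nu$ children, where $\nu$ will be very large. The root is an *anchor* of generation 1. Below an anchor of generation $j\le k$ come $N$ levels of *slot nodes of period $j$*, and then anchors of generation $j+1$. The leaves are the anchors of generation $k+1$.

Labels are drawn downwards, independently for different children. The root has value $V=\pm4\varepsilon$, with a fair sign.

Below an anchor of generation $j$ and value $V$, each slot node of period $j$ carries:

- independent bits $\beta_1,\dots,\beta_B$, with means $\chi(a_{j,l}V)$, where $a_{j,l}=1/(\lambda'\tau B\delta_{j,l})$;
- their digits $\sigma_l$, and the *offset* $v=\sum_l\delta_{j,l}\sigma_l$;
- a *position* $m\in v+\delta_j\mathbb Z$, drawn from the discrete Gaussian law of width $\delta_j/\rho$ (Section 7.1), centred at the parent's position, or at 0 for the first slot.

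Along a branch, define the payment of period $j$ as
$$\Pi_j=\frac\tau N\sum_{\text{slots of period }j}\lambda'\sum_l\delta_{j,l}\beta_l.$$
Let $\Pi_{k+1}$ be the value of the leaf. The conditional law of $\Pi_j$ depends only on the anchor's value $V$, and is reflected when $V$ changes sign. For $|V|\le\gamma_j$ we have $|a_{j,l}V|\le Ck\rho$. Hence
$$\mathrm E[\Pi_j\mid V]=V(1+o(1)),\qquad\mathrm{Var}(\Pi_j\mid V)^{1/2}\le\delta_j\rho^4=\rho\gamma_{j,B}.\tag{7}$$

Finally, consider an anchor of generation $j\ge2$ whose parent has position $m$. It carries independent bits $\beta_l$ with means $\chi(b_{j,l}m)$, their digits, and an independent uniform index $\iota\in\{1,\dots,B\}$. Its value is $V=\gamma_{j,\iota}\sigma_\iota$. The coefficients are
$$b_{j,l}=\frac2{\vartheta(e^+_{j,l}-e^-_{j,l})},\qquad e^\pm_{j,l}=\mathrm E\big[\,|\Pi_j|\;\big|\;\iota=l,\ \beta_l=\pm1\big].$$
The numbers $e^\pm_{j,l}$ depend neither on $m$ nor on the $b$'s. By (7), their difference is $\gamma_{j,l}(\frac12+o(1))$, so $0<b_{j,l}\le C/\gamma_{j,l}$. By construction,
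$$\vartheta\,\mathrm E\big[|\Pi_j|\;\big|\;m\big]=\text{const}+\frac1B\sum_l\frac{\chi(b_{j,l}m)}{b_{j,l}}=\text{const}+m+O\big(|m|^3/\gamma_{j,B}^2\big).\tag{8}$$

**D. Dynamics and data.** Cut $[1-\Delta/2,1]$ into $k$ periods of length $\tau$, and each period into $N$ equal slots. Before this window, $X$ stays at the root and $f=0$. It then follows a uniform random branch, occupying one slot node per slot and crossing anchors instantly. It reaches a leaf at time 1.

The state also tracks an independent lifetime $S\in\{1,\dots,k+2\}$, with $\mathrm P(S=j\mid S\ge j)=p$ for $j\le k+1$. The event $\{S=j\}$ is revealed at the end of period $j$, and $S$ is fully revealed at time 1. Set
$$g=\frac{k+2-S}{k+2}+\Pi_{k+1}1_{S\ge k+1},\qquad f=\lambda'\psi_j(y+r-K_j)\,1_{S\ge j}\quad\text{in period }j.$$
The deterministic constants $K_j$ are chosen in the next proof. Assumption 1 holds. Neither $f$ nor the law of $X$ depends on the labels.

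### 4.2 The solution

**Lemma 4.1.** *There is a deterministic $K_0$ such that, for $\nu$ large enough, $|Y_0-K_0-V_{\rm root}|\le\varepsilon/2$ with probability $1-o(1)$ over the labels.*

*Proof.* Our candidate solution is $F^*=\lambda'\sum_l\delta_{j,l}\beta_l\,1_{S\ge j}$ at a slot node of period $j$.

We first compute in the *ideal model*, where future labels along the branch are drawn afresh from their conditional laws. Take $t$ in period $j$, with $S\ge j$, at a node of position $m$. Since $\bar t=1$,
$$Z_t^{F^*}=\frac{k+2-S}{k+2}+\Pi'+\sum_{i=j+1}^{k+1}\Pi_i1_{S\ge i},$$
where $\Pi'$ is what remains to be paid in period $j$. As in (7), $\mathrm E|\Pi'|\le C\delta_j\rho^2$. Removing $\Pi'$ thus changes the ES by $O(\delta_j\rho^2)$.

The payments total $O(\rho^2)=o(1/k)$, so outcomes are ordered first by $S$. By (5), the upper $1-\alpha$ part of the law consists of $\{S=j\}$ and the upper half of $\{S=j+1\}$. The variable $\Pi_{j+1}$ is symmetric, so the mean of its upper half is $\mathrm E|\Pi_{j+1}|$. Therefore
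$$\mathrm{ES}(Z_t^{F^*})=\text{const}+\vartheta\,\mathrm E|\Pi_{j+1}|+O(\delta_j\rho^2).$$

By Section 7.1, $|m|\le\delta_j\rho^{-10}$ except with probability $CN\zeta$. Given such an $m$, the last position $m'$ of the period satisfies
$$\mathrm Em'=m+O(N\delta_j\zeta\rho^{-2}),\qquad\mathrm E|m'|^3\le C\delta_j^3\rho^{-30}.$$
As $\gamma_{j+1,B}=\delta_j\rho^{-17}$, equation (8) gives
$$\mathrm{ES}(Z_t^{F^*})=K_j+m+O(\delta_j\rho^2),\tag{9}$$
which defines $K_j$. The error is less than $\delta_{j,B}/16$. Also, by (7) and the symmetry of $\Pi_2,\dots,\Pi_{k+1}$, the ideal value of $u_{F^*}(0,x_0)$ is $K_0+V_{\rm root}(1+o(1))$.

We now return to the actual tree. Given the labels down to a node, the law of the labels on a uniform branch below it is an average of $\nu$ independent copies of a random probability measure. These measures live on a countable set, and their mean is the ideal law. The average therefore converges to the ideal law in total variation, in probability, as $\nu\to\infty$. The ES and the mean above converge accordingly.

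In $\Gamma F^*$, the argument $y+r$ equals $\mathrm{ES}(Z_t^{F^*})$. Since $m\in v+\delta_j\mathbb Z$, equations (6) and (9) give $\Gamma F^*=F^*$ at $(t,X_t)$, except with a probability whose upper limit as $\nu\to\infty$ is at most $CN\zeta=o(\varepsilon)$. Dominated convergence, (2) and Markov's inequality conclude. □

### 4.3 Three reductions

A *Gaussian query of price $t>0$* on a hidden number $z$ returns an independent $\mathcal N(z,1/t)$ variable. All algorithms in this subsection make a bounded number of queries.

**A. From bits to Gaussian queries.** A bit with mean $\chi(az)$ can be produced by one query of price $2\pi a^2$ on $z$. Take the sign of the answer and, with probability $1/2$, replace it by a fair sign.

**B. From positions to offsets.** The next lemma crosses all $N$ slots of a period while losing only a constant factor.

**Lemma 4.2.** *Suppose that an algorithm queries the positions of at most $\varepsilon^{-3}$ last-slot nodes of period $j$. It can be simulated by queries on the offsets of these nodes and of their ancestors in that period. The simulation pays at most 10 times the price of the simulated queries. It changes the density of the transcript by a factor between $(1-C\zeta)^{N\varepsilon^{-3}}$ and $(1+C\zeta)^{N\varepsilon^{-3}}$.*

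*Proof.* Put $s=\delta_j/\rho$. Consider a node with offset $v$ whose parent has position $m$. Let $T$ be the total price requested so far at this node, and $w$ the price-weighted sum of the answers. By splitting a query in two, we may assume that $T$ hits $7/s^2$ exactly before exceeding it.

While $T\le7/s^2$, answer as if the node's position had the continuous law $\mathcal N(m,s^2)$. The answer to a further query of price $t$ is then Gaussian, with mean and variance
$$\frac{m+s^2w}{1+s^2T},\qquad\frac1t+\frac{s^2}{1+s^2T}.$$
It is a known affine function of one query on $m$ of price $\phi(T+t)-\phi(T)$, where $\phi(T)=T/(1+s^2T)$. This phase spends at most $\min(T,s^{-2})$ on $m$ and nothing on $v$.

Suppose that more is requested after $T=7/s^2$. In the true model, the position is now $v+n$, where $n$ is conditionally discrete Gaussian on $\delta_j\mathbb Z$, with centre $(m+s^2w)/8-v$ and squared width $s^2/8$.

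Query $m$ at price $1/(2s^2)$ and $v$ at price $32/s^2$. This yields a Gaussian variable $z$ with that centre and with variance $s^2/16$. Draw $n$ from the discrete Gaussian on $\delta_j\mathbb Z$ with centre $z$ and squared width $s^2/16$. Answer every later query by querying $v$ and adding $n$.

We now compare with the true model. In the first phase, the Gaussian prior times the likelihood is a Gaussian function of the position, of width at least $s/\sqrt8$. By (10) in Section 7.1, its lattice sum, scaled by the mesh, agrees with its integral up to a factor $1+O(\zeta)$. The same formula shows that the law of $n$ is reproduced up to such a factor. So the density of the node's whole history is correct up to $1+O(\zeta)$, uniformly in $m$ and $v$.

If the second phase occurs, the prices spent on $m$ and $v$ are at most $T/2$ and $5T$. In all cases,
$$(\text{price on }m)+\tfrac1{10}(\text{price on }v)\le T.$$
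Apply this construction level by level, from the last slot to the first, whose centre 0 is known. The price inequalities telescope, and at most $N\varepsilon^{-3}$ nodes are involved. □

**C. From Gaussian queries to bits.** Give bit $l$ the *weight* $\delta_{j,l}^{-2}$ at a slot node of period $j$, and $\gamma_{j,l}^{-2}$ at an anchor of generation $j$.

**Lemma 4.3.** *Consider an algorithm whose Gaussian queries have expected total price $Q$.*

*(a) If it queries offsets of period $j$, it can be simulated exactly by reading bits of the queried nodes, of expected total weight at most $CQ$.*

*(b) If it queries values of anchors of generation $j\ge2$, the same holds with the bound $CQ/B$.*

*Proof.* Condition on all labels above the layer considered, so that the bits and digits of its nodes are independent across nodes and indices. Write $d_l$ for $\delta_{j,l}$ or $\gamma_{j,l}$. Let $Q_u$ be the price spent at node $u$, and put $h_{u,l}=\min(1,d_l^2Q_u)^2$. Summing two geometric series gives
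$$\sum_ld_l^{-2}h_{u,l}\le CQ_u.$$

(a) Use the simulation of Lemma 7.2. Fix $u$, a transcript, and the bits of the other nodes. View the transcript density $P$ as a function of the bits of $u$, and put $P^l=\mathrm E[P\mid\beta_1,\dots,\beta_l]$. Each bit value has probability at least $1/4$, so
$$\mathrm E\Big[P-\min_{\beta_{i+1},\dots,\beta_B}P\Big]\le\sum_{l>i}\mathrm E\max_{\beta_{i+1},\dots,\beta_l}|P^l-P^{l-1}|\le\sum_{l>i}4^{l-i}\,\mathrm E\big|P_{\beta_l=1}-P_{\beta_l=-1}\big|.$$

Integrate over transcripts and average over the other bits. By convexity we may condition on all other digits and apply Lemma 7.1. The last expectation is then bounded by $C\,\mathrm E[h_{u,l}\mid\sigma_{u,l}=0]$. This is at most $C\,\mathrm Eh_{u,l}$, because $\mathrm P(\sigma_{u,l}=0)\ge3/16$. The expected weight read at $u$ is therefore at most
$$C\sum_{i=0}^{B-1}d_{i+1}^{-2}\sum_{l>i}4^{l-i}\,\mathrm Eh_{u,l}\le C\sum_ld_l^{-2}\,\mathrm Eh_{u,l}\le C\,\mathrm EQ_u.$$

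(b) The simulator draws the indices $\iota_u$ itself and applies Lemma 7.2 to the single relevant bit of each node. By Lemma 7.1 and convexity,
$$\mathrm P(\iota_u=l\text{ and the bit is read})\le\frac CB\,\mathrm E[h_{u,l}\mid V_u=0].$$
The conditioning event is the same for every $l$, and it has probability at least $3/16$. The expected weight read at $u$ is thus at most $(C/B)\,\mathrm EQ_u$.

Summing over $u$ proves both claims. □

### 4.4 The lower bound

*Proof of the lower bound in Theorem 1.1.* Take an algorithm with error at most $\varepsilon$ and expected cost at most $n$. We may assume $n\le\varepsilon^{-5/2}$, and we stop it after $\varepsilon^{-3}$ evaluations of $g$. By Lemma 4.1, it recovers the sign of $V_{\rm root}$ with probability at least $8/9-o(1)$.

An evaluation of $g$ is simulated by reading at most one bit of one leaf. The expected total weight is at most $n\rho^{-6}$. We then move up one period at a time, as follows.

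| Access before | Access after | Justification | Factor |
|---|---|---|---|
| bits of generation $j+1$ | last positions of period $j$ | part A | $C$ |
| last positions | offsets | Lemma 4.2 | $11$ |
| offsets | bits of slot nodes | Lemma 4.3(a) | $C$ |
| bits of slot nodes | values of generation $j$ | part A | $Ck^2/B^2$ |
| values of generation $j\ge2$ | bits of generation $j$ | Lemma 4.3(b) | $C/B$ |

Only ancestors of evaluated leaves are ever touched, so Lemma 4.2 always applies. The accumulated density factor is $1+o(1)$.

We end with an algorithm that makes Gaussian queries on $V_{\rm root}$ and finds its sign with probability at least $3/4$. Its expected price satisfies
$$Q\le n\rho^{-6}B\,(Ck^2/B^3)^k.$$
The average of the two Kullback–Leibler divergences between its transcript laws is $32\varepsilon^2Q$. Pinsker's inequality gives $Q\ge c\varepsilon^{-2}$.

Now $B^3/k^2\to50^{-3}c_0^{-5}$, so we can choose $c_0$ such that $Ck^2/B^3\le1/e$. Then $n\ge\varepsilon^{-2}e^{k-O(B)}$. Since $B=O(L^{2/5})$, the proof is complete. □

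## 5 The Value-at-risk Equation

In this section $\mathrm R=\mathrm{VaR}$ and both assumptions hold. We prove Theorem 1.2.

### 5.1 Upper bound

Couple paths from different starting points by using the same Brownian motion. The Lipschitz constants in $x$ of the iterates $F_n$ then obey the same recursion as their bounds in Lemma 2.1. The fixed point $F$ is thus $C_0$-Lipschitz in $x$, and $Z_t^F$ is $C$-Lipschitz along Cameron–Martin directions.

For such a functional, the Gaussian isoperimetric inequality (Borell 1975) implies that the quantile at level $\Phi(z)$ is a $C$-Lipschitz function of $z$. The quantiles of $Z_t^F$ are therefore Lipschitz in the level near $\alpha$, uniformly in $(t,x)$.

Put $m=\lceil\varepsilon^{-3}\rceil$ and $\hat F_0=0$. A call to $\hat F_n(t,x)$ proceeds as follows.

1. Draw $m$ paths from $(t,x)$.
2. For each path, average $m$ independent draws of $g(X_1')+(1-t)\hat F_{n-1}(s,X_s')$. Here $s$ is uniform on $[t,1]$ and $X'$ is as in Lemma 3.1.
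3. Compute the mean $\hat y$ and the $\alpha$-quantile $\hat q$ of these averages, and return $f(t,x,\hat y,\hat q-\hat y)$.

Let $\xi$ be a small constant multiple of $\varepsilon$. Define $e_0=C_0$ and $e_n(t)=3\lambda(2\xi+\int_t^1e_{n-1})$. Then $e_n\le C\xi+C_0(3\lambda)^n/n!$.

Say that a call is *good* if both of the following hold.

- With $F$ in place of $\hat F_{n-1}$, its mean and quantile would be within $\xi$ of the true ones.
- Each of its $m$ averages of $(1-t)e_{n-1}(s)$ is at most $\xi+\int_t^1e_{n-1}$.

By Hoeffding's inequality and the regularity of the quantiles, a call fails to be good with conditional probability at most $Cme^{-cm\xi^2}$. If all calls are good, induction gives $|\hat F_n-F|\le e_n$ at every point visited.

A depth $n=O(L/\log L)$ makes the top-level $\hat y$ accurate to $\varepsilon/2$. The number of calls is $\exp(O(L^2/\log L))$, so all are good except with probability $o(\varepsilon^2)$. Clipping $\hat y$ to $[-C_1,C_1]$ proves the upper bound. □

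### 5.2 Lower bound

**A. The instances.** Put
$$k=\Big\lfloor\frac L{10\log L}\Big\rfloor,\quad\theta=\varepsilon^{1/4},\quad A=\varepsilon^{1/2},\quad D=\lceil\log_2(1/\varepsilon)\rceil,\quad\tau=\frac\Delta{2k+1},$$
$$a_j=\tfrac A2(e^{\lambda\tau}-1)^{k-j},\qquad H_j=3A(k+2-j).$$
For small $\varepsilon$, we have $\sum_{j=0}^ka_j\le A$ and $a_0\ge A\varepsilon^{1/10}/2$.

Take a $2^D$-ary tree of depth $k$. Its root has a fair bit $b\in\{0,1\}$, and each child independently copies its parent's bit with probability $(1+\theta)/2$. By Hoeffding's inequality, with probability $1-o(1)$, the fraction of agreeing children is within $\theta/4$ of $(1+\theta)/2$ at every internal node. In part B we assume that this holds.

The process $X$ starts at 0 and has $k+1$ blocks of $D+1$ coordinates. Cut $[1-\Delta,1]$ into intervals of length $\tau$, in the order
$$\text{pay}_0,\ \text{move}_1,\ \text{pay}_1,\ \dots,\ \text{pay}_{k-1},\ \text{move}_k,\ \text{move}_{k+1}.$$
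Block $j$ is a Brownian motion during $\text{move}_j$ and is frozen otherwise. For $j\le k$, the signs of its first $D$ coordinates select a child $u_j$ of $u_{j-1}$, where $u_0$ is the root. The last coordinate of each block signals a stop if it ends above a threshold, chosen so that this has probability $p$. Let $S$ be the first block that signals a stop, and $S=k+2$ if none does.

Put $w=3A(k+2)$. Let $\mathrm{dist}(x)$ be the least distance of a coordinate from its threshold, the threshold being 0 for the sign coordinates. Define
$$g=\big(H_S+a_kb(u_k)1_{S>k}\big)\min(1,\mathrm{dist}(x)/w).$$
This function is 1-Lipschitz. During $\text{pay}_j$, let
$$f=\lambda\min(z,2A-z)^+,\qquad z=y+r-H_{j+2},$$
and let $f=0$ at other times. Both assumptions hold, with $d=O(L^2)$.

**B. The solution.** Call a state *clean* if every coordinate that has finished moving is at distance at least $w$ from its threshold. From a clean state in a pay interval, the path stays clean except with probability $\pi\le Cdw/\sqrt\tau=o(\theta/k)$.

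We claim that, in a clean state, the amount paid during $\text{pay}_j$ is $a_jb(u_j)1_{S>j}$. Argue by backward induction. Outside an event of probability $\pi$, the total paid after $\text{pay}_j$ is
$$H_S+\sum_{i=j+1}^ka_ib(u_i)1_{S>i}.$$

If $S\le j$, its VaR is $H_S\ge H_{j+2}+6A$, so $f$ vanishes.

If $S>j$, this total equals $H_{j+1}$ with probability $p$, and $H_{j+2}+a_{j+1}b(u_{j+1})$ with probability $p(1-p)$. Otherwise it lies below $H_{j+2}$. By (5), the VaR selects the majority bit among the children. The margin is at least $p(1-p)\theta/4>\pi$, so the VaR is exactly $H_{j+2}+a_{j+1}b(u_j)$.

During $\text{pay}_j$, the state is frozen and $y+r$ is the VaR of all remaining payments. Hence $z$ grows backwards in time at rate $\lambda z$ from the value $a_{j+1}b(u_j)$, and it stays below $A$. The amount paid is $(e^{\lambda\tau}-1)a_{j+1}b(u_j)$, as claimed.

For $i\ge1$, the mean of $b(u_i)$ over paths is within $\theta$ of $1/2$. Thus, for a deterministic $K_0$,
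$$Y_0=K_0+a_0b(u_0)+O(\theta A+\pi w)=K_0+a_0\big(b(u_0)+o(1)\big).$$
Since $\varepsilon=o(a_0)$, an algorithm with error $\varepsilon$ recovers the root bit with probability $1-o(1)$.

**C. The number of evaluations.** An evaluation of $g$ reveals at most one leaf bit. Given the revealed leaves, the log-likelihood ratio of a node's bit is the sum of the messages from its children.

A child with log-likelihood ratio $z$ sends $2\operatorname{artanh}(\theta\tanh(z/2))$, which is a $\theta$-Lipschitz function of $z$. Revealing a leaf changes its message by at most $3\theta$. It therefore changes the root's log-likelihood ratio by at most $3\theta^k$.

Two laws whose log-ratio is bounded by $\xi\le1$ have Kullback–Leibler divergence at most $2\xi^2$. By the chain rule and Pinsker's inequality, the expected number of evaluations is at least
$$c\,\theta^{-2k}=c\,e^{kL/2}\ge\exp(cL^2/\log L).\qquad\square$$

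## 6 Conclusion

Conditional ES can be recomputed at all dates, with full feedback on the loss, at cost $\varepsilon^{-2+o(1)}$ in any dimension. The logarithm of the unavoidable overhead has order exactly $\log^{3/5}(1/\varepsilon)$. The two-step approach attains it because its first step only has to nearly minimize $J$, which is much easier than finding the VaR. When the VaR itself enters the equation, polynomial cost is impossible.

These are worst-case results, and the constants have not been optimized. The hard ES instances use a very large state space that remembers the path, so we do not claim the same lower bound for nondegenerate diffusions. The hard VaR instances have losses with atoms, so they violate the upper density bound in Assumption 2 of Nguyen (2020). Theorem 1.2 does not cover the smaller class defined by that bound.

## 7 Appendix

### 7.1 Discrete Gaussians

The discrete Gaussian on $v+\delta\mathbb Z$, with centre $\mu$ and width $s$, has weights proportional to the $\mathcal N(\mu,s^2)$ density $\varphi_{\mu,s}$. For $s\ge\delta/(4\rho)$, Poisson summation gives
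$$\delta\sum_{x\in v+\delta\mathbb Z}\varphi_{\mu,s}(x)=1+2\sum_{i\ge1}e^{-2\pi^2i^2s^2/\delta^2}\cos\frac{2\pi i(\mu-v)}\delta=1+O(\zeta).\tag{10}$$

Take $s=\delta/\rho$. Differentiating the series in $\mu$ shows that the mean is $\mu+O(\delta\zeta\rho^{-2})$. Applying (10) with width $\sqrt2s$ shows that $\mathrm E\exp((x-\mu)^2/(4s^2))\le C$. Hence $\mathrm E|x-\mu|^3\le Cs^3$ and $\mathrm P(|x-\mu|>s/\rho)\le C\zeta$.

### 7.2 Detecting a Parity

**Lemma 7.1.** *Suppose that an algorithm spends a random total price $Q$ on Gaussian queries on $v_0+d\sigma$, where $d>0$ and all other hidden numbers are fixed. Let $\mathrm P_s$ be the law of its transcript when $\sigma=s$. Let $\mathrm P^\pm$ be the mixtures in which $\sigma$ is generated by the bit $\pm1$. Then*
$$\|\mathrm P^+-\mathrm P^-\|_{\rm TV}\le C\,\mathrm E_0\big[\min(1,d^2Q)^2\big].$$

*Proof.* Stop just before any query that would take the price above $d^{-2}$, and call this event $E$. On stopped transcripts,
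$$\frac{d\mathrm P_s}{d\mathrm P_0}=h(s)=e^{sw-s^2n/2},$$
where $w$ is a statistic and $n\le\min(1,d^2Q)$. Put
$$H=h(2)-4h(1)+6h(0)-4h(-1)+h(-2).$$
Then $H/8$ is the density of the stopped $\mathrm P^--\mathrm P^+$ with respect to $\mathrm P_0$, and $\mathrm E_0H=0$.

If $|w|\ge5$, then $H\ge\frac12e^{2|w|-2}\ge c\max_{|s|\le2}h(s)$.

If $|w|<5$, then $h\le e^{10}$ on $[-2,2]$. For some $s$ in this interval, and with $z=w-ns$,
$$H=h''''(s)=h(s)(z^4-6nz^2+3n^2)\ge-6e^{10}n^2.$$

Therefore $\mathrm E_0|H|=2\mathrm E_0H^-\le C\,\mathrm E_0n^2$. In both cases $h(s)\le C(1+|H|)$, so $\mathrm P_s(E)\le C\,\mathrm P_0(E)+C\,\mathrm E_0n^2$.

The distance between the full transcript laws is at most $\mathrm E_0|H|+\max_s\mathrm P_s(E)$. Since $E=\{d^2Q>1\}$, the claim follows. □

### 7.3 Reading Bits Only When Needed

**Lemma 7.2.** *Suppose that each node has $B$ hidden bits and answers queries, independently of the other nodes given all the bits $\beta$. Let $P_\beta$ be the transcript density of an algorithm making a bounded number of queries, its random seed included. There is a simulation which only reads bits and reproduces $P_\beta$ for every $\beta$. It reads bit $i+1$ of node $u$ with probability*
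$$\int\Big(P_\beta-\min_{\beta_{u,i+1},\dots,\beta_{u,B}}P_\beta\Big).$$

*Proof.* Consider one node, and let $p_\beta(h)$ be the density of its answers in a history $h$. Let $p^i(h)$ be the minimum of this density over bits $i+1,\dots,B$. Put $p^{-1}=0$ and $r^i=p^i-p^{i-1}\ge0$. Both $p^i$ and $r^i$ depend only on the first $i$ bits.

The simulator's *level* is the number of bits it has read. We maintain the invariant that history $h$ and level $i$ have joint density $r^i(h)$. This holds initially, at level 0.

Given a new query, write $hx$ for the history extended by the answer $x$, and set
$$\omega^i=p^i(h)-\int p^i(hx)\,dx.$$
The integral of a minimum is at most the minimum of the integrals, so $\omega^i\ge0$. Also $\omega^{-1}=\omega^B=0$, and
$$r^i(h)+\omega^{i-1}=\omega^i+\int r^i(hx)\,dx.\tag{11}$$

At level $i$, the simulator either reads the next bit and moves up, with weight $\omega^i$, or answers $x$, with weight $r^i(hx)\,dx$. These weights use only bits already read. By induction on $i$, the mass that visits level $i$ is the left side of (11). The invariant is therefore preserved.

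Summing $r^i$ over all levels gives $p_\beta$, and summing over the levels above $i$ gives $p_\beta-p^i$. Running independent simulators at the different nodes multiplies these densities, which proves both claims. □
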